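# The Pareto Frontier of Subgroup Regret under Partial Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sequential decisions for a population of overlapping groups when the chosen action determines what is observed. Exploration carried out for one group is paid for by every group that contains the same individual, so regret guarantees for different groups compete. We determine which vectors of group regrets are attainable, up to one logarithmic factor, for every overlap pattern and every sequence of finite partial-monitoring games. The answer is given by a single index. For paid feedback, apple tasting and bandits, the index is equivalent to an explicit convex program over exploration rates. We then introduce HBB, a policy that is told neither the overlaps nor the future games. On every pattern, it is within a logarithmic factor of the best policy that knows both in advance. The constants do not depend on the games. One consequence is a positive answer to a question of Blum and Lykouris on subgroup regret with one-sided feedback, in a form that holds for every finite feedback model.

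## 1 Introduction

Decision systems often learn an outcome only by taking a costly action. A lender learns whether an applicant repays only by lending, and a screening device learns the diagnosis only by consulting a specialist. Suppose such a system promises each of several overlapping groups that it will do nearly as well as the best rule proposed for that group. A small group needs frequent exploration, and its members also belong to larger groups, which then bear the cost. Which promises can be kept together? Must the system know in advance how the groups overlap?

Our starting point is the analysis of inference offloading by Moothedath et al. (2026). Their H2T2 policy runs Hedge with learning rate $\eta$ and buys exploratory labels with probability $\epsilon$ at price $\beta$. Apart from a logarithmic term divided by $\eta$, its regret is a sum of per-round *bills* $\epsilon\beta+\eta/(2\epsilon)$. One part of a bill pays for information, and the other pays for its absence. The bill does not depend on the unseen label.

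A learner can therefore keep an exact account of the bills of each group, even when it cannot observe any group's regret, and it can choose its exploration to balance these accounts. We show that such bills exist for every feedback model and that balancing them is optimal up to a logarithm.

### Related Works

With full information, sleeping-experts algorithms (Freund et al. 1997; Blum and Mansour 2007; Luo and Schapire 2015) give a group with $T_g$ rounds regret $\tilde O(\sqrt{T_g})$, whatever the overlaps.

Blum and Lykouris (2020) introduced the problem under paid feedback and apple tasting (Helmbold, Littlestone, and Long 2000). For $m$ groups they gave three reductions. The first has regret $\tilde O(2^{m/3}T_g^{2/3})$, the second depends on the total horizon $T$, and the third is suboptimal in $T_g$. They asked whether these drawbacks can be avoided together, and whether apple-tasting feedback can be used more finely. Acharya et al. (2024) obtained an oracle-efficient bound of order $T^{1/6}\sqrt{T_g}$.

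For bandits, Daniely, Gonen, and Shalev-Shwartz (2015) and Nguyen and Mehta (2024) exhibited particular patterns on which groups cannot all receive their individual optimal rates. Koolen (2013) and Lattimore (2015) studied Pareto frontiers over comparators that share the same rounds. We know of no earlier characterisation for general overlap patterns under partial feedback.

We borrow several tools. Our general bill is the objective of the decision-estimation coefficient (DEC) of Foster et al. (2021). Foster et al. (2022) related the DEC to adversarial regret for a single objective, and Lattimore (2022) showed that the information ratio determines the regret exponent in partial monitoring. Our per-round program is a form of exploration by optimisation (Lattimore and Szepesvári 2020; Lattimore and György 2021; Foster et al. 2022). The accounts use the load-balancing potential of Aspnes et al. (1997). The lower bound is in the spirit of Lorden's (1971) criterion for change detection.

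### Our Contributions

- We define an index of a pattern and a vector of regret budgets. Attainable budgets have bounded index, even for a policy that knows the pattern (Theorem 1).
- We compute the index up to constants for paid feedback with varying prices, apple tasting and bandits (Theorem 2).
- We propose HBB, which meets any budgets of bounded index within a logarithmic factor, without knowing the pattern (Theorem 3).
- For the three standard models, we show that the frontier is the same, up to that factor, for expected regret on fixed sequences (Theorem 4).

| Approach | Overlapping groups | Feedback | Near-optimal on each pattern |
|---|---|---|---|
| Sleeping experts | ✓ | full | ✓ |
| Blum and Lykouris; Acharya et al. | ✓ | paid | × |
| Nguyen and Mehta | ✓ | bandit | × |
| Exploration by optimisation | × | general | not applicable |
| HBB (proposed) | ✓ | any finite games | ✓ |

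*Table 1: Comparison with earlier approaches.*

All proofs are in the appendix.

## 2 Problem Setting

**Decision task.** A *game* $\Gamma=(A,Z,\ell,\Phi)$ has finite sets of actions $A$ and outcomes $Z$, a loss $\ell(a,z)\in[0,1]$, and a signal $\Phi(a,z)$. A *pattern* $\sigma=(\Gamma_t,G_t)_{t\le T}$ specifies the game of each round and the set $G_t\subseteq[m]$ of groups to which the round belongs. Let $S_g=\{t:g\in G_t\}$, $T_g=|S_g|$ and $K=\max_t|A_t|$.

Each group has at most $N$ experts. We write $g(i)$ for the group of expert $i$ and put $n=mN$. As Blum and Lykouris also allow, an expert may enter at any time. From then on it is *awake* in every round of its group and advises an action $f_{t,i}\in A_t$.

In round $t$, the policy sees $\Gamma_t$, $G_t$ and the advice. It draws $a_t$ from a distribution determined by its history and observes $\Phi_t(a_t,z_t)$. The environment chooses entries, advice and the outcome $z_t$ knowing the past, but not $a_t$.

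**Loss function.** The regrets of an expert and of a group are
$$R_i=\sum_{t:\,i\text{ awake}}\big[\ell_t(a_t,z_t)-\ell_t(f_{t,i},z_t)\big],\qquad R_g=\max\Big\{0,\max_{i:\,g(i)=g}R_i\Big\}.$$

Three games serve as running examples.

- *Paid feedback at price $\beta\in[0,1]$.* The policy predicts a binary label and chooses whether to pay to see it. The loss is $\frac12(\mathbb 1\{\text{error}\}+\beta\mathbb 1\{\text{pay}\})$.
- *Apple tasting.* The loss is zero-one, and the binary label is seen only after predicting 1.
- *$K$-armed bandit.* The outcome is a loss vector in $\{0,1\}^K$, and the played coordinate is seen.

### Budgets and Performance Metric

For budgets $B\in[1,\infty)^m$, define
$$\mathrm{OPT}_N(\sigma,B)=\inf_{\text{policy}}\ \sup_{\text{environment}}\ \mathbb E\Big[\max_g R_g/B_g\Big],$$
where the policy knows $\sigma$ in advance. We call $B$ *attainable* if $\mathrm{OPT}_N(\sigma,B)\le1$. The minimal attainable vectors form the Pareto frontier of $\sigma$.

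## 3 Attainable Budgets Under a Known Pattern

Fix a game. For $\nu\in\Delta(Z)$, let $\ell(a,\nu)$ be the mean loss of action $a$ and let $\Phi_a\nu$ be the law of its signal. With $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, put
$$\mathrm{Reg}(a,\nu')=\ell(a,\nu')-\min_b\ell(b,\nu'),\qquad D(a;\nu',\nu)=H^2(\Phi_a\nu',\Phi_a\nu).$$
We extend $\ell$, $\mathrm{Reg}$ and $D$ linearly to $p\in\Delta(A)$.

**Definition 1 (Bill and index).** The *bill* of $p$ at reference $\nu$, for a group with budget $B_g$, is
$$c(p,\nu;B_g)=\max_{\nu'\in\Delta(Z)}\Big[\frac{\mathrm{Reg}(p,\nu')}{B_g}-D(p;\nu',\nu)\Big]\in[0,1/B_g].$$
Write $c_t$ for the bill in $\Gamma_t$. For $\mu\in\mathbb R_+^m$, let
$$v_t(\mu;B)=\max_{\nu}\min_{p}\sum_{g\in G_t}\mu_g\,c_t(p,\nu;B_g).$$
The *index* of $B$ on $\sigma$ is $I(B)=\max_{\mu\in\Delta([m])}\sum_{t}v_t(\mu;B)$.

All these extrema exist by continuity and compactness. Since $D\ge0$,
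$$c(p,\nu;sB_g)\le c(p,\nu;B_g)/s\qquad\text{for }s\ge1.\tag{1}$$
Hence the *scale* $s^*=\inf\{s\ge1:I(sB)\le1\}$ is finite. Let $N_0=T(KT+1)$.

**Theorem 1.** *For every pattern and every $N\ge N_0$, if $B$ is attainable then $I(20B)\le3/10$.*

For the running examples, the index depends only on one exploration rate per round. Define
$$\psi_t(\epsilon,B_g)=\begin{cases}\beta_t\epsilon+\dfrac1{1+B_g\epsilon}&\text{paid feedback at price }\beta_t,\\[2mm] K\epsilon+(1-B_g\epsilon)_+&K\text{-armed bandit, or apple tasting with }K=2,\end{cases}$$
and consider the convex program
$$J(B)=\min_{\epsilon\in[0,1]^T}\ \max_g\ \frac1{B_g}\sum_{t\in S_g}\psi_t(\epsilon_t,B_g).$$

**Theorem 2.** *If every $\Gamma_t$ is one of the three running examples, then $J(B)/64\le I(B)\le4J(B)$.*

**Remark 1.** (i) With $\eta=1/B_g$, the first case of $\psi_t$ is a capped version of the H2T2 bill. (ii) For one group, $J=O(1)$ gives the familiar rates: $\sqrt T$ at price 0, $T^{2/3}$ at price 1, and $\sqrt{KT}$ for bandits.

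It remains to meet budgets of bounded index without seeing the pattern in advance.

## 4 The HBB Policy

**Algorithm.** Hedge with Balanced Bills (HBB) keeps a weight $w_i$ for each expert and an account $u_g$ for each group. Weights record evidence and can move in either direction. Accounts record charges and only increase.

Let $E_t$ be the set of awake experts, let $W=\sum_{i\in E_t}w_i$, and put $\bar w_i=w_i/W$. For working budgets $B'$, set $\eta_i=1/(32B'_{g(i)})$. The policy chooses three objects together:

- an action distribution $p\in\Delta(A_t)$;
- new relative weights $q(\cdot\mid a,o)\in\Delta(E_t)$ for each action $a$ and each signal $o$ it can produce;
- charges $\gamma\in[0,1]^{G_t}$.

It minimises $\sum_{g\in G_t}u_g\gamma_g$ subject to
$$\sum_a p(a)\sqrt{\frac{\bar w_i}{q(i\mid a,\Phi_t(a,z))}}\;e^{\eta_i[\ell_t(a,z)-\ell_t(f_{t,i},z)]}\le1+\gamma_{g(i)}\quad\text{for all }i\in E_t,\ z\in Z_t.\tag{2}$$

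In the variables $y(i,a,o)=p(a)q(i\mid a,o)$, each summand is a positive multiple of $p(a)^{3/2}y^{-1/2}$. We read this as $0$ if $p(a)=0$, and as $+\infty$ if $p(a)>0=y$. It is convex and lower semicontinuous, so the program is convex. Its size is polynomial in $|A_t|$, $|Z_t|$ and $n$.

> **Algorithm 1: HBB.** Input: $B$ and $N$.
>
> 1. Set $k=0$, all $w_i=1/n$, and all $u_g=1$.
> 2. In each round with $E_t\neq\emptyset$ (play arbitrarily in the others):
>    1. Solve program (2) with $B'=2^kB$.
>    2. Draw $a_t\sim p$ and observe the signal $o_t$.
>    3. Set $w_i\leftarrow W\,q(i\mid a_t,o_t)$ for $i\in E_t$.
>    4. Set $u_g\leftarrow u_g(1+\gamma_g)$ for $g\in G_t$.
>    5. If $\sum_gu_g>2m$, increase $k$ by one and reset $w$ and $u$.

The weights always sum to one, and (2) keeps them positive.

**Regret analysis.** The first lemma shows that the bill controls an exponential moment of the regret.

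**Lemma 1.** *Let $B_g\ge1$, $\eta=1/(32B_g)$, $p\in\Delta(A)$ and $b\in A$. Let $\nu,\nu'\in\Delta(Z)$, where $\nu'$ has full support. Put $L(a,z)=\sqrt{\Phi_a\nu(o)/\Phi_a\nu'(o)}$ with $o=\Phi(a,z)$. Then*
$$\mathbb E_{a\sim p,\,z\sim\nu'}\Big[L(a,z)\,e^{\eta[\ell(a,z)-\ell(b,z)]}\Big]\le1+\tfrac18c(p,\nu;B_g).$$

The second lemma bounds the charges using the accounts alone. The bound does not depend on the expert weights, which is what allows the accounts to be balanced separately from the learning.

**Lemma 2.** *For all positive $w$ and $u$ and all advice, program (2) is feasible and has value at most $v_t(u;B')/4$.*

**Theorem 3.** *For every pattern, environment and $\delta\in(0,1)$, with probability at least $1-\delta$, HBB satisfies*
$$R_g\le128\,s^*B_g\ln\frac{16\,m\,n^{3/2}}{\delta}\qquad\text{for all }g.$$

Theorems 1 and 3 together locate the frontier.

**Corollary 1.** *For every pattern and every $N\ge N_0$,*
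$$s^*/20\le\max\{1,\mathrm{OPT}_N(\sigma,B)\}\le O\big(s^*\ln(2mN)\big).$$
*HBB achieves the upper bound without knowing $\sigma$. The implied constant is universal.*

The next corollary compares each group with what it could achieve alone.

**Corollary 2.** *Suppose that, for each $g$, the budget $B_g$ has index at most 1 once all other groups are deleted. Then $s^*\le m$, so HBB has $R_g=O(mB_g\ln(2n/\delta))$ for all $g$ with probability at least $1-\delta$.*

By Theorem 1, the hypothesis holds with $B_g=20\max\{1,\rho_g\}$, where $\rho_g$ is the minimax regret of group $g$ alone with $N_0$ experts. Thus, in every finite feedback model, coexistence costs at most a factor $\tilde O(m)$.

By Theorem 2, the hypothesis also holds with $B_g=4T_g^{2/3}$ for paid feedback and $B_g=3\sqrt{T_g}$ for apple tasting. Blum and Lykouris charge loss 1 for a query, which is at most twice our loss at price 1. With group sizes known, as they assume, this answers both of their feedback questions for binary classification.

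## 5 Worked Examples

The frontier depends on more than the number and sizes of the groups. Consider apple tasting, and let $k$ be a perfect square. Take one large group with $k^2$ rounds and budget $B_0$. Add $k^{3/2}$ disjoint small groups, each with $k$ rounds and budget $\sqrt k$.

1. **Tiling.** The large group is the union of $k$ of the small groups. If $J\le\lambda\le\sqrt k/2$, each small group needs $\sum_t(1-\sqrt k\epsilon_t)\le k/2$, that is, $\sum_t\epsilon_t\ge\sqrt k/2$. Summing over the large group gives $B_0\ge k^{3/2}/\lambda$.
2. **Grazing.** Each small group has $\sqrt k$ rounds in the large group. Take $\epsilon_t=1/k$ inside the large group and $1/\sqrt k$ elsewhere. Then $J\le3$ with $B_0=k$, so every group receives its individual square-root rate.

A policy that always explores at the rate required by the smallest active group spends order $k^{3/2}$ on the large group in both patterns. Given $B_0=k$, HBB incurs $\tilde O(k)$ on the second pattern without being told the overlaps.

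## 6 Discussion: Oblivious Environments

The proof of Theorem 1 uses an adaptive environment, experts that enter late, and a maximum inside the expectation. In the standard models, none of these is needed.

**Theorem 4.** *Suppose a policy that knows $\sigma$ ensures $\mathbb E R_i\le B_{g(i)}$ for each expert, on every fixed sequence of outcomes and advice, with all experts entering in round 1.*

*(a) If all games are paid-feedback games and $N\ge2$, then $J(B)\le514$.*

*(b) If all games are apple tasting, or all are $K$-armed bandits, and $N\ge K(T+1)$, then $J(B)\le44$.*

By Theorem 2 and (1), $s^*=O(1)$ in both cases, so HBB meets these budgets within a logarithmic factor too. We do not claim this equivalence for arbitrary games.

Two limitations remain. We do not know whether the logarithmic factor in Corollary 1 can be reduced. Also, program (2) enumerates outcomes, so it is small for classification but exponential in $K$ for bandits.

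## 7 Conclusion

We characterised the attainable subgroup regrets for arbitrary overlaps and arbitrary finite feedback models, up to one logarithmic factor. The characterisation uses a per-round bill that covers both exploration and missing information. Because charges can be fixed before the outcome is seen, HBB can balance them online. Advance knowledge of the pattern is therefore worth at most a logarithmic factor.

## Appendix: Proofs

### Proof of Theorem 1

Suppose $\lambda:=20\,I(20B)>6$. Fix a maximiser $\mu$ in the index, write $v_t=v_t(\mu;20B)\ge0$, and fix references $\nu_t$ that attain $v_t$.

*Scenarios.* In round $t$, a tuple $(\nu'_g)_{g\in G_t}$ determines a vector in $\mathbb R^{A_t}$ with coordinates
$$\sum_{g\in G_t}\mu_g\big[\mathrm{Reg}(a,\nu'_g)/(20B_g)-D(a;\nu'_g,\nu_t)\big].$$
These vectors form a compact set. By the minimax theorem, some point of its convex hull has all coordinates at least $v_t$. By Carathéodory's theorem, this point is a mixture of at most $K+1$ tuples.

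Represent the mixture by a partition of $[0,1)$ into intervals whose lengths are the mixture weights. The common refinement of the $T$ partitions has at most $KT+1$ cells. A *scenario* $j$ consists of a group $g$ and a cell. Its weight $\pi_j$ is $\mu_g$ times the length of the cell, so $\sum_j\pi_j=1$.

For $t\in S_g$, let $\nu_{t,j}$ be the $g$-th member of the tuple assigned to that cell, and put
$$r_{t,j}(a)=\mathrm{Reg}(a,\nu_{t,j})/B_g\ge0,\qquad d_{t,j}(a)=D(a;\nu_{t,j},\nu_t).$$
For $t\notin S_g$, put $\nu_{t,j}=\nu_t$ and $r_{t,j}=d_{t,j}=0$. By construction,
$$\sum_j\pi_j\big[r_{t,j}(a)-20\,d_{t,j}(a)\big]\ge20v_t\qquad\text{for all }t,a.\tag{3}$$

For each scenario $j$ and each $s\le T$, give its group an expert $(j,s)$. This expert enters at time $s$ and advises an optimal action for $\nu_{t,j}$. Each group has at most $N_0$ experts, and all advice is fixed in advance.

*The environment.* Fix a policy, and let $h_t$ be its history of actions and signals before round $t$. Let $V_{t,j}(h_t)\ge0$ be the expectation of $\sum_{s\ge t}r_{s,j}(a_s)$ when play continues from $h_t$ with independent outcomes $z_s\sim\nu_{s,j}$. Put $V_{T+1,j}=0$.

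Let $\tau$ be the first $t\le T$ at which some scenario $j^*$ has $V_{t,j^*}(h_t)\ge2$. Set $\tau=T+1$ if there is none. The environment draws $z_t\sim\nu_t$ before $\tau$ and $z_t\sim\nu_{t,j^*}$ from $\tau$ on.

Given $h_\tau$ with $\tau\le T$, the expected regret of expert $(j^*,\tau)$ is at least twice its group's budget. Since group regrets are nonnegative,
$$\mathbb E\big[\max_gR_g/B_g\big]\ge2\,\mathbb P_0(\tau\le T),\tag{4}$$
where $\mathbb P_0$ draws every $z_t$ from $\nu_t$.

*The switch is likely.* Fix $j$, and let $X_t=\min\{V_{t,j}(h_t),2\}$. Condition on a history $h_t$ with $t<\tau$, and let $p$ be the policy's action distribution. Let $P$ and $Q$ be the laws of the action-signal pair under $\nu_t$ and $\nu_{t,j}$. Write
$$r=r_{t,j}(p),\qquad d=d_{t,j}(p)=H^2(P,Q),\qquad Y=X_{t+1}-X_t\in[-2,2],\qquad y=\mathbb E_PY^2.$$

We have $X_t=V_{t,j}=r+\mathbb E_QV_{t+1,j}$, so $\mathbb E_QY\le-r$. The identity
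$$Q-P=(\sqrt Q-\sqrt P)^2+2\sqrt P(\sqrt Q-\sqrt P)$$
and Cauchy–Schwarz give $|\mathbb E_QY-\mathbb E_PY|\le2d+2\sqrt{dy}$. Hence $-\mathbb E_PY\ge r-2d-2\sqrt{dy}$.

Let $\varphi(x)=2x-x^2/4$. On $[0,2]$ we have $\varphi\in[0,3]$ and $\varphi'\in[1,2]$. Using $r\ge0$,
$$\varphi(X_t)-\mathbb E_P\varphi(X_{t+1})=-\varphi'(X_t)\,\mathbb E_PY+\frac y4\ge r-4d-4\sqrt{dy}+\frac y4\ge r-20d.$$

Summing over $t<\tau$ under $\mathbb P_0$ gives
$$\mathbb E_0\sum_{t<\tau}\big[r_{t,j}(a_t)-20d_{t,j}(a_t)\big]\le3.$$
Average over $j$ with weights $\pi_j$ and apply (3). Since $v_t\ge0$ and $20\sum_tv_t=\lambda$, we obtain $\lambda\,\mathbb P_0(\tau=T+1)\le3$.

By (4), $\mathrm{OPT}_N(\sigma,B)\ge2(1-3/\lambda)>1$, so $B$ is not attainable. ∎

### Proof of Theorem 2

We prove two statements for each game. In both, $b\ge1$ is a scalar budget.

- **(U)** For all $\epsilon$ and $\nu$, there is a $p$ with $b\,c(p,\nu;b)\le4\psi(\epsilon,b)$ for all $b$.
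- **(L)** There is a $\nu$ such that, for every $p$, some $\epsilon$ has $b\,c(p,\nu;b)\ge\psi(\epsilon,b)/64$ for all $b$.

These place $v_t(\mu;B)$ between $1/64$ and $4$ times $\min_\epsilon\sum_{g\in G_t}\mu_g\psi_t(\epsilon,B_g)/B_g$. Since $\psi_t$ is convex in $\epsilon$, summing over $t$ and applying the minimax theorem gives the result. We use $\mathrm{TV}^2\le H^2\le\chi^2$ throughout.

*Paid feedback, (U).* Predict the best label for $\nu$ and pay with probability $\epsilon$. If the means of $\nu'$ and $\nu$ differ by $x$, then $\mathrm{Reg}\le\beta\epsilon/2+x$ and $D\ge\epsilon x^2$. Finally, $\max_{x\in[0,1]}(x-b\epsilon x^2)\le1/(1+b\epsilon)$.

*Paid feedback, (L).* Let $\nu$ be uniform, and let $\epsilon$ be the probability of paying. Some label is predicted with probability at least $1/2$. Let $\nu'$ give the other label probability $1/2+x$, where $x=1/(16(1+b\epsilon))$. Then
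$$b\,c\ge\beta\epsilon/2+x/2-4b\epsilon x^2\ge\beta\epsilon/2+x/4\ge\psi/64.$$

*Bandits and apple tasting, (U).* If $b\epsilon<1/2$, every $p$ has $b\,c\le1\le2(1-b\epsilon)$. It therefore suffices to treat $\epsilon>0$ and budgets $b\ge1/(2\epsilon)$.

In apple tasting, subtract the label from both losses. This leaves regrets unchanged and makes the loss of action 0 constant. Let $\theta_a=\ell(a,\nu')-\ell(a,\nu)$. In both games, $\sum_ap(a)\theta_a^2\le4D(p;\nu',\nu)$.

We use inverse-gap weighting (Abe and Long 1999; Foster and Rakhlin 2020):
$$p(a)=\frac1{\rho+\mathrm{Reg}(a,\nu)/(2\epsilon)},$$
where $\rho\in[1,K]$ normalises $p$. Then $\mathrm{Reg}(p,\nu)\le2K\epsilon$. If $a'$ is optimal for $\nu'$, the AM–GM inequality gives
$$\sum_a\big(p(a)-\mathbb 1\{a=a'\}\big)\theta_a\le\frac{\sum_ap(a)\theta_a^2}{8\epsilon}+\frac{2\epsilon}{p(a')}\le\frac{D}{2\epsilon}+2K\epsilon+\mathrm{Reg}(a',\nu).$$
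Adding $\mathrm{Reg}(p,\nu)-\mathrm{Reg}(a',\nu)$ to both sides yields $\mathrm{Reg}(p,\nu')\le4K\epsilon+bD$.

*Bandits and apple tasting, (L).* In the bandit, let $\nu$ give arm 0 a fair-coin loss and all other arms loss 1. In apple tasting, let the label be 0. Put $x=1-p(0)$. Taking $\nu'=\nu$ gives $b\,c\ge x/2$.

Next, choose $a\ne0$ with $p(a)\le x/(K-1)$, and let $\nu'$ set its loss to 0. In apple tasting this means label 1. Only action $a$ sees the change, so
$$b\,c\ge\tfrac12(1-p(a))-2b\,p(a)\ge\tfrac12\big(1-5bx/(K-1)\big).$$
With $\epsilon=\min\{1,5x/(K-1)\}$, these bounds give $K\epsilon\le20\,b\,c$ and $(1-b\epsilon)_+\le2\,b\,c$. ∎

### Proof of Lemma 1

Write $B=B_g$, $c=c(p,\nu;B)$, $D=D(p;\nu',\nu)$ and $r=\ell(a,z)-\ell(b,z)$. We have $\mathbb EL=1-D/2$ and $\mathbb E(L-1)^2=D$.

For $|x|\le1/32$, we have $e^x-1\le x+x^2$ and $(e^x-1)^2\le2x^2$. Also $(L-1)(e^x-1)\le(L-1)^2/4+(e^x-1)^2$. Expanding $Le^{\eta r}=L+(e^{\eta r}-1)+(L-1)(e^{\eta r}-1)$ therefore gives
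$$\mathbb E[Le^{\eta r}]\le1-D/4+\eta\,\mathbb Er+3\eta^2\,\mathbb Er^2.\tag{5}$$

For each action $a$, let $h_a(z)=\ell(p,z)-\ell(a,z)$. Denote its mean under $\nu'$ by $Bx_a$ and its variance by $8B^2y_a$. Consider the probability distribution
$$\nu''(z)=\nu'(z)\Big(1+\frac{h_a(z)-Bx_a}{4B}\Big).$$
It satisfies $\mathrm{Reg}(p,\nu'')/B\ge\mathbb E_{\nu''}h_a/B=x_a+2y_a$. By the triangle inequality and data processing,
$$D(p;\nu'',\nu)\le2D+2\chi^2(\nu''\|\nu')=2D+y_a.$$
The definition of $c$ now gives
$$x_a+y_a\le c':=c+2D\qquad\text{for every action }a.$$

In particular $x_a\le c'$, so $|x_a|\le2c'-x_a$. Since $|x_a|\le1$,
$$\mathbb Eh_a^2/B^2=8y_a+x_a^2\le8(c'-x_a)+(2c'-x_a)=10c'-9x_a.$$

Now $r=h_b(z)-h_a(z)$, and $\sum_ap(a)h_a(z)=0$ for every $z$. Hence $\mathbb Er=Bx_b$, $\sum_ap(a)x_a=0$, and
$$\mathbb Er^2=\mathbb Eh_b^2+\sum_ap(a)\,\mathbb Eh_a^2\le B^2(20c'-9x_b).$$
It follows that
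$$\eta\,\mathbb Er+3\eta^2\,\mathbb Er^2\le\frac{5x_b+60c'}{1024}\le\frac{c'}8=\frac c8+\frac D4.$$
Substituting into (5) proves the lemma. ∎

### Proof of Lemma 2

Let $\mathcal X$ be the compact convex set of $(p,y,\gamma)$ with
$$p\in\Delta(A_t),\quad y\ge0,\quad\sum_iy(i,a,o)=p(a),\quad\gamma\in[0,1]^{G_t},\quad\sum_gu_g\gamma_g\le v_t(u;B')/4.$$
Let $F_{i,z}$ be the left side of (2) minus the right side. Each $F_{i,z}$ is convex, lower semicontinuous and at least $-2$.

Let $\mathcal C$ be the set of real vectors that dominate $F(\xi)$ for some $\xi\in\mathcal X$. This set is nonempty, convex, closed and upward closed. We must show that $0\in\mathcal C$.

If not, strict separation gives a distribution $Q$ on $E_t\times Z_t$ with $\inf_{x\in\mathcal C}\langle Q,x\rangle>0$. Since all coordinates in $\mathcal C$ are at least $-2$, we may perturb $Q$ to have full support.

Let $Q_i$ and $\nu$ be the two marginals of $Q$, and let $\nu_i$ be the law of $z$ given $i$. Choose $p$ to minimise $\sum_{g\in G_t}u_g\,c_t(p,\nu;B'_g)$, and set
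$$\kappa_g=\tfrac18c_t(p,\nu;B'_g),\qquad\gamma_g=2\kappa_g,\qquad q(i\mid a,o)=\frac{Q_i\,\Phi_a\nu_i(o)}{\Phi_a\nu(o)}.$$
This defines a point of $\mathcal X$ at which $F$ is finite. By Lemma 1 and AM–GM, the $Q$-average of the left side of (2) is at most
$$\sum_i\sqrt{\bar w_iQ_i}\,(1+\kappa_{g(i)})\le\frac12+\frac12\sum_iQ_i(1+\kappa_{g(i)})^2\le1+\sum_iQ_i\gamma_{g(i)}.$$
Thus $\langle Q,F\rangle\le0$ at this point, a contradiction. ∎

### Proof of Theorem 3

Call the rounds that share a value of $k$ a *phase*. Let $k^*$ be the least $k\ge0$ with $I(2^kB)\le1$. By (1), $2^{k^*}\le2s^*$.

*No phase follows phase $k^*$.* Each $v_t$ is nonnegative, coordinatewise nondecreasing and positively homogeneous in $\mu$. Let $u$ be the accounts after any round of phase $k^*$. For each round $t$ of the phase so far, let $u^{(t)}\le u$ be the accounts at its start. Lemma 2 gives
$$\|u\|_1-m\le\frac14\sum_tv_t(u^{(t)};B')\le\frac14\sum_tv_t(u;B')\le\frac14\|u\|_1\,I(B')\le\frac14\|u\|_1.$$
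Hence $\|u\|_1\le4m/3$, and no reset occurs.

*Regret within a phase.* Let $R_i^{(k)}$ be the regret to expert $i$ accumulated in phase $k$, taken as zero if the phase does not occur. During the phase, consider
$$M=\frac{\exp(\eta_iR_i^{(k)})}{u_{g(i)}\sqrt{n\,w_i}},$$
which starts at 1. When $i$ is awake, (2) says that the conditional expectation of $M$ does not increase, whatever $z_t$ is. When $i$ is asleep, $M$ cannot increase. Thus $M$ is a nonnegative supermartingale.

At the end of the phase, before any reset, $w_i\le1$. Also $u_{g(i)}\le4m$, because the last update at most doubles it. Optional stopping gives
$$\mathbb E\exp(\eta_iR_i^{(k)})\le4m\sqrt n.$$

Apply Markov's inequality with failure probability $\delta2^{-(k^*-k+1)}/n$ for each expert $i$ and each $k\le k^*$. With probability at least $1-\delta$, all these pairs satisfy
$$R_i^{(k)}\le32\cdot2^kB_{g(i)}\Big[\ln\frac{4mn^{3/2}}\delta+(k^*-k+1)\ln2\Big].$$
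We have $\sum_{k\le k^*}2^k\le2\cdot2^{k^*}$ and $\sum_{k\le k^*}2^k(k^*-k+1)\le4\cdot2^{k^*}$. Summing over phases gives
$$R_i\le64\cdot2^{k^*}B_{g(i)}\ln\frac{16mn^{3/2}}\delta,$$
and $2^{k^*}\le2s^*$ completes the proof. ∎

### Proofs of Corollaries 1 and 2

Let $\omega=\max\{1,\mathrm{OPT}_N(\sigma,B)\}$. Then $\omega B$ is attainable, so Theorem 1 gives $s^*\le20\omega$. Integrating the tail bound of Theorem 3 gives the upper bound in Corollary 1.

For Corollary 2, put $e_{t,g}=\max_\nu\min_pc_t(p,\nu;B_g)$. The hypothesis says that $\sum_{t\in S_g}e_{t,g}\le1$ for every $g$.

In a round with $G_t\ne\emptyset$, let $h(t)\in G_t$ have the smallest budget. Given $\nu$, use the $p$ that minimises the bill of $h(t)$. By (1), every $g\in G_t$ has $c_t(p,\nu;mB_g)\le e_{t,h(t)}/m$. Therefore
$$I(mB)\le\frac1m\sum_te_{t,h(t)}\le\frac1m\sum_g\sum_{t\in S_g}e_{t,g}\le1.\qquad∎$$

### Proof of Theorem 4

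By averaging, the hypothesis also holds for random outcome sequences drawn in advance.

**(a)** We adapt the change of measure used in label-efficient prediction (Cesa-Bianchi, Lugosi, and Stoltz 2005). Give each group the two constant predictors, neither of which pays. Let $\mathbb P_0$ draw independent fair labels, and let $\epsilon_t$ be the probability of paying in round $t$ under $\mathbb P_0$.

Fix $g$. The guarantee under $\mathbb P_0$ gives $\sum_{t\in S_g}\beta_t\epsilon_t\le2B_g$. Put $\kappa_t=1/(1+B_g\epsilon_t)$ and $M=\sum_{t\in S_g}\kappa_t$. It remains to show that $M\le512B_g$.

Suppose not, and let $x_t=4B_g\kappa_t/M$. Let $\mathbb P_\pm$ give label 1 probability $1/2\pm x_t$ on $S_g$ and $1/2$ elsewhere. By the chain rule and $\epsilon_t\kappa_t\le1/B_g$, the laws of the policy's history satisfy
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)\le\sum_{t\in S_g}4\epsilon_tx_t^2\le64B_g/M<1/8.$$
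By Pinsker's inequality, $\mathrm{TV}(\mathbb P_+,\mathbb P_-)<1/2$.

Let $X=\sum_{t\in S_g}x_t\mathbb 1\{\text{predict 1 in round }t\}/(4B_g)\in[0,1]$. The expected regrets to the constant 1 under $\mathbb P_+$ and to the constant 0 under $\mathbb P_-$ sum to at least
$$4B_g(1-\mathbb E_+X+\mathbb E_-X)>2B_g,$$
which contradicts the hypothesis.

**(b)** Let $\mathbb P_0$ draw independent outcomes from the reference $\nu$ used for these games in (L) in the proof of Theorem 2. Define
$$\mathcal P=\Big\{x\in[0,1]^T:\sum_{t\in S_g}x_t\le2B_g\text{ for all }g\Big\}.$$
A *test* is a pair $(g,S)$ with $S\subseteq S_g$ and $|S|=\lfloor4B_g\rfloor+1\le5B_g$. A point $x$ *passes* the test if $\sum_{t\in S}x_t\ge(K-1)/2$.

We claim that any collection of at most $T+1$ tests is passed by a common point of $\mathcal P$. Give every group the constant expert 0. For each test $(g,S)$ in the collection and each $a\ne0$, give $g$ an expert that advises $a$ on $S$ and 0 elsewhere. This uses at most $K(T+1)$ experts per group.

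Put $x_t=\mathbb P_0(a_t\ne0)$. Each nonzero action costs at least $1/2$ more than action 0 in expectation, so $x\in\mathcal P$.

Suppose $x$ fails $(g,S)$. Then, for some $a\ne0$, the policy avoids $a$ throughout $S$ with probability greater than $1/2$. Set the loss of $a$ to zero on $S$, as in (L). The change is invisible until $a$ is played in $S$, so the probability of avoiding $a$ is unchanged.

The expert associated with $(g,S)$ and $a$ is now optimal in expectation in every round. On $S$, it beats every other action by at least $1/2$. The expected regret to it exceeds $|S|/4>B_g$. This contradiction proves the claim.

By Helly's theorem in $\mathbb R^T$, a single $x\in\mathcal P$ passes all tests. Put $\epsilon_t=\min\{1,10x_t/(K-1)\}$. Then $\sum_{t\in S_g}K\epsilon_t\le40B_g$. At most $4B_g$ rounds of $S_g$ have $B_g\epsilon_t<1$, since otherwise these rounds would contain a failed test. Hence $J(B)\le44$. ∎
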